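\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate,titlesec}
\usepackage[authoryear,round]{natbib}
\titleformat{\section}[block]{\large\bfseries}{\thesection.}{0.6em}{}
\titleformat{\subsection}[block]{\normalsize\bfseries}{\thesubsection.}{0.6em}{}
\titleformat{\paragraph}[runin]{\normalsize\itshape}{}{0em}{}[.]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ppart}[1]{\par\smallskip\noindent\textit{#1.}\ \ignorespaces}
\DeclareMathOperator{\RV}{RV}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{center}
{\large\bfseries An Elementary Proof of Tail Identification\\ in Binary Choice Models}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{ABSTRACT}

\medskip
\noindent Ji, Liu, Wang, and Xing (2026) show that the decay of a conditional choice probability can be read from the extremes of the covariate among observations with a given outcome.
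We give a short, self-contained proof of their identification theorem.
The heavy-tailed cases take one application of l'H\^opital's rule, and the thin-tailed cases take one telescoping sum.
The only auxiliary result is a uniformity lemma, which we prove in full.
The argument also removes both side conditions from the last part of the theorem.

\medskip
\noindent\textbf{KEYWORDS:} Identification; binary choice; regular variation; Gumbel domain.

\section{Introduction}

Probit and logit models commit the researcher to a thin-tailed error.
\citet{JLWX} propose to check this commitment using only the largest values of a covariate $X$ among observations with outcome $Y=0$.
Their test rests on an identification result, their Theorem 1.
Write $q(x)=\Prob(Y=0\mid X=x)$, and let $\lambda>0$ and $\gamma$ be the extreme value indices of $X$ and of $X\mid Y=0$.
Then
\[
\frac1\gamma=\frac1\lambda+\frac1\xi\quad\text{if } q\in\RV_{-1/\xi},
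\qquad\qquad
\gamma=0\quad\text{if $q$ is $\Gamma$ varying}.
\]
The theorem also covers a slowly varying $q$ and a thin-tailed covariate.

The original proof treats six cases and draws on eight results from regular variation and extreme value theory.
These are Karamata's representation and integration theorems, Gnedenko's theorem, the von Mises condition, the uniform convergence theorems for regular and for $\Gamma$ variation, the integration property of $\Gamma$ variation, and the characterization of the Gumbel domain.
The proof given here has two cases and cites none of these results.
Beyond calculus it uses only Baire's theorem.

The idea is to work directly with the density $g$ of $X\mid Y=0$, which is proportional to $qf_X$, and with its tail $S(t)=\int_t^\infty g$.
If both factors of $g$ decay like powers, then $S(yt)/S(t)$ has the same limit as the ratio of derivatives, and that limit is known.
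Otherwise $g$ falls by a factor of about $e$ over a step from $t$ to $t+a(t)$, for a suitable length $a(t)$.
Over such a step the two functions $S$ and $ag$ lose asymptotically the same amount.
Summing over successive steps gives $S\sim ag$, and the Gumbel limit follows.

The second argument is indifferent to which factor is responsible for the fast decay.
It therefore handles heavy-tailed and thin-tailed covariates together, and it needs no comparison between the decay rates of $q$ and $f_X$.

\paragraph{Related literature}
The statement, the use of Bayes' rule, and the formula for $a$ when both factors are $\Gamma$ varying come from \citet{JLWX}.
\citet{LW} earlier combined Bayes' rule with regular variation for binary outcomes.
Applying l'H\^opital's rule to a tail integral is a standard device, and our summation is that of the Stolz--Ces\`aro theorem.
The iteration $t\mapsto t+a(t)$ appears in \citet{Bloom}; see also \citet[Section 2.11]{BGT}.

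De Haan's class $\Gamma$ consists of monotone functions, for which local uniformity is automatic and the integration property is classical \citep[Section 3.10]{BGT}.
The choice probability here is only assumed continuous.
\citet{Omey} and \citet{BO} study uniformity without monotonicity, the latter assuming that $a\{t+xa(t)\}/a(t)\to1$ locally uniformly in $x$.
Lemma \ref{lem:unif} needs no such hypothesis, and so reaches every $q$ that the theorem admits.
Its proof combines Bloom's iteration with Osgood's classical category argument and with the choice of a nearly longest interval familiar from Vitali's covering lemma.

\paragraph{Organization}
Section \ref{sec:ident} states the theorem.
Section \ref{sec:inf} adds a short route to the size of the resulting test, and Section \ref{sec:concl} concludes.
The Appendix contains the proofs.

\paragraph{Notation}
Limits are taken at $+\infty$, and $A\sim B$ stands for $A/B\to1$.
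Let $h$ be positive on a half-line $(z_0,\infty)$.
We write $h\in\RV_\theta$, and call $h$ regularly varying, when $h(yt)/h(t)\to y^\theta$ for each $y>0$.
We call $h$ $\Gamma$ varying with auxiliary function $a>0$ when
\begin{equation}\label{eq:Gamma}
h\{t+xa(t)\}/h(t)\to e^{-x}\quad\text{for each real }x .
\end{equation}
For each $x<0$ the point $t+xa(t)$ must eventually lie in $(z_0,\infty)$, so $a(t)=o(t)$.
No continuity or measurability is asked of $a$.

\section{Identification of Tail Heaviness}\label{sec:ident}

Section \ref{sec:ass} recalls the setting of \citet{JLWX}, and Section \ref{sec:thm} gives the result.

\subsection{Setting and Assumption}\label{sec:ass}

Let $G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\}$ for $1+\gamma x>0$, read as $\exp(-e^{-x})$ when $\gamma=0$.
A distribution function $F$ belongs to $\mathcal D(G_\gamma)$, and has extreme value index $\gamma$, if $F^n(b_n+a_nx)\to G_\gamma(x)$ for some constants $a_n>0$ and $b_n$.

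\begin{assumption}[Tail Conditions]\label{ass}
For some finite $z_0$:
\begin{enumerate}[(i).]
\item $0<\Prob(Y=0)<1$.
\item On $(z_0,\infty)$ the covariate has a density $f_X>0$ of class $C^1$, and $tf_X'(t)/f_X(t)\to-1-1/\lambda$, where $\lambda>0$.
\item On $(z_0,\infty)$ the function $q$ is continuous and positive, and it falls in one of three classes: (a) $\RV_{-1/\xi}$ with $0<\xi<\infty$; (b) $\Gamma$ varying; (c) $\RV_0$.
\end{enumerate}
\end{assumption}

Under part (i), whenever $X$ has a density on $(z_0,\infty)$, Bayes' rule gives the conditional density and tail there as
\begin{equation}\label{eq:bayes}
g=f_{X\mid Y=0}=\frac{qf_X}{\Prob(Y=0)},\qquad S(t)=1-F_{X\mid Y=0}(t)=\int_t^\infty g(u)\,du .
\end{equation}

\subsection{The Identification Result}\label{sec:thm}

Let $\gamma$ denote the extreme value index of $F_{X\mid Y=0}$, whose existence is part of each conclusion.
In case (iii.b), $b_q$ denotes an arbitrary auxiliary function of $q$.

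\begin{theorem}\label{thm:ident}
Let Assumption \ref{ass}(i) hold.
\begin{enumerate}[(a).]
\item Under (ii) and (iii.a), $S\in\RV_{-(1/\lambda+1/\xi)}$ and $\gamma=\lambda\xi/(\lambda+\xi)\in(0,\lambda)$, so that $\xi=\gamma\lambda/(\lambda-\gamma)$.
\item Under (ii) and (iii.b), $F_{X\mid Y=0}\in\mathcal D(G_0)$ and $S/g\sim b_q$.
\item Under (ii) and (iii.c), $S\in\RV_{-1/\lambda}$ and $\gamma=\lambda$.
\item Let $f_X>0$ be of class $C^2$ on $(z_0,\infty)$ with $f_X'<0$, and let $a_X=-f_X/f_X'$ satisfy $a_X'\to0$.
Then (ii) fails for every $\lambda>0$, and $F_{X\mid Y=0}\in\mathcal D(G_0)$ in all three cases of (iii).
Moreover, $g/S\sim1/a_X$ under (iii.a) or (iii.c), and $g/S\sim1/a_X+1/b_q$ under (iii.b).
\end{enumerate}
\end{theorem}

Parts (a) to (c) are as in \citet{JLWX}.
Part (d) is stronger than theirs.
In case (iii.b) they also require either that $b_q/a_X$ have a limit in $[0,\infty]$, or that $q$ be $C^2$ with $q'<0$ and $(q/q')'\to0$, and they give a separate argument for each alternative.

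Parts (b) and (d) are instances of a single rule.
Give each factor $h\in\{q,f_X\}$ a decay rate
\begin{equation}\label{eq:rate}
r_h=\begin{cases}
1/a&\text{if $h$ is $\Gamma$ varying with auxiliary function $a$},\\
0&\text{if $h$ is regularly varying}.
\end{cases}
\end{equation}
Unless both rates vanish, the conditional hazard rate $g/S$ is asymptotic to $r_q+r_{f_X}$, and $\gamma=0$.

\begin{remark}[Smoothness of the density]
Derivatives of $f_X$ are used only to show that it is in $\RV_{-1-1/\lambda}$ in parts (a) to (c), and is $\Gamma$ varying in part (d).
The conclusions about $F_{X\mid Y=0}$ therefore hold for any positive continuous density with the corresponding property.
\end{remark}

\section{Inference}\label{sec:inf}

Theorem \ref{thm:ident}(b) supplies the null hypothesis for the fixed-$k$ test of \citet{JLWX}.
Fix $k\ge3$, let $x_1\ge\cdots\ge x_k$ be the largest covariate values among observations with $Y=0$, and put $v_j=(x_j-x_k)/(x_1-x_k)$.
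With the uniform weight on $(0,1]$ that they adopt, the statistic is
\[
R_k=\frac{(\sum_jv_j)^{k-1}}{(k-2)!}\int_0^1\!\!\int_0^\infty t^{k-2}\prod_{j<k}(1+\gamma v_jt)^{-1-1/\gamma}\,dt\,d\gamma .
\]
Let $W_1<W_2<\cdots$ be the partial sums of independent standard exponential variables.
The critical value $c_\alpha$ is the $1-\alpha$ quantile of $R_k$ evaluated at $x_j=-\log W_j$.
The following is their Theorem 2.

\begin{theorem}\label{thm:size}
For an i.i.d.\ sample with $0<\Prob(Y=0)<1$ and $F_{X\mid Y=0}\in\mathcal D(G_0)$, we have $\Prob(R_k>c_\alpha)\to\alpha$ for each $\alpha\in(0,1)$.
\end{theorem}

The main task is to show that the limit law of $R_k$ has no atoms.
The original proof does so by analytic continuation and a study of boundary behavior.
We observe instead that $R_k$ is strictly convex once the exceedances are normalized by their sum.

\section{Conclusion}\label{sec:concl}

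Identification of tail heaviness reduces to passing from a product density to its tail.
L'H\^opital's rule does this when both factors are regularly varying, and a telescoping sum does it in every other case.
The resulting proof is self-contained and shows that a thin-tailed covariate yields $\gamma=0$ for every choice probability in Assumption \ref{ass}(iii).

\appendix
\titleformat{\section}[block]{\large\bfseries}{Appendix \thesection:}{0.6em}{}
\section{Proofs}

We use Baire's theorem in the following form.
If a closed interval of positive length is a countable union of closed sets, then one of the sets contains an interval of positive length.

The lemma below takes the place of the two uniform convergence theorems that the original proof quotes.
Only its statement is used afterwards.

\begin{lemma}\label{lem:unif}
Let $h$ be positive and continuous on $(z_0,\infty)$, and either regularly varying or $\Gamma$ varying, with rate $r_h$ as in \eqref{eq:rate}.
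If $d=d(t)$ satisfies $d=o(t)$ and $r_h(t)d=O(1)$, then
\[
\log h(t+d)-\log h(t)=-r_h(t)d+o(1).
\]
\end{lemma}

\begin{proof}
For $\Gamma$ varying $h$, the claim is that \eqref{eq:Gamma} holds uniformly for bounded $x$.
The claim for $h\in\RV_\theta$ follows from this, because $u\mapsto h(e^u)e^{-(\theta+1)u}$ is $\Gamma$ varying with auxiliary function $1$ and $\log(t+d)=\log t+o(1)$.

So let $h$ satisfy \eqref{eq:Gamma}, and put $L=-\log h$.
Enlarge $z_0$ so that $z_0>0$ and $a(u)\le u/2$ for $u>z_0$.
It suffices to prove uniformity along an arbitrary sequence $t_n\to\infty$.

\ppart{Step 1: move to a nearby point where $a$ is almost largest}
The set $K_n=\{u>z_0:|u-t_n|\le a(u)\}$ contains $t_n$ and lies in $[2t_n/3,2t_n]$, so $a$ is bounded on it.
Choose $s_n\in K_n$ with $a_n:=a(s_n)\ge\frac12\sup_{K_n}a$.
Then $a(u)\le2a_n$ on $K_n$, and $a(u)<|u-t_n|$ off $K_n$.
Since $|s_n-t_n|\le a_n$, it follows that
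\begin{equation}\label{eq:steps}
a(s_n+va_n)\le(2+|v|)a_n\quad\text{whenever }s_n+va_n>z_0 .
\end{equation}
Because $s_n\to\infty$, we have $s_n+va_n\to\infty$ uniformly for bounded $v$, and
\[
L_n(v):=L(s_n+va_n)-L(s_n)\to v\quad\text{for each }v .
\]

\ppart{Step 2: this convergence is uniform on bounded sets}
It is enough to show that $L_n(y_n)\to y$ whenever $y_n\to y$.
Fix $\epsilon\in(0,1)$ and put $I=[y-1,y+1]$.
For large $N$ the sets
\[
E_N=\{v\in I:|L_n(v)-v|\le\epsilon\text{ for all }n\ge N\}
\]
are closed, and they increase to $I$.
By Baire's theorem, some $E_N$ contains intervals $J_+\subset(y,y+\epsilon]$ and $J_-\subset[y-\epsilon,y)$ of a common length $\ell>0$, both bounded away from $y$.

Let $\delta=\ell/(4+|y|)$.
Starting from $v=y_n$, repeat the step
\[
v\mapsto v+\delta\,a(s_n+va_n)/a_n .
\]
For large $n$, every step that starts in $I$ raises $L_n$ by at least $\delta/2$, by \eqref{eq:Gamma} with $x=\delta$, and is shorter than $\ell$, by \eqref{eq:steps}.
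Since $L_n$ is bounded on $I$, the walk must leave $I$.
It starts to the left of $J_+$, moves right, and cannot jump over $J_+$, so it visits some $v\in J_+$.
Hence
\[
L_n(y_n)\le L_n(v)\le v+\epsilon\le y+2\epsilon .
\]
With $-\delta$ in place of $\delta$, the walk moves left, lowers $L_n$, and visits $J_-$.
This gives $L_n(y_n)\ge y-2\epsilon$.

\ppart{Step 3: return to $t_n$}
Write $t_n=s_n+w_na_n$ and $a(t_n)=c_na_n$, so that $|w_n|\le1$ and $0<c_n\le2$.
By Step 2, uniformly for bounded $x$,
\[
L\{t_n+xa(t_n)\}-L(t_n)=L_n(w_n+xc_n)-L_n(w_n)=xc_n+o(1).
\]
At $x=1$ the left side tends to $1$, so $c_n\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
We first classify $f_X$.
Under (ii), for each $y>0$,
\[
\log\frac{f_X(yt)}{f_X(t)}=\int_t^{yt}\frac{uf_X'(u)}{f_X(u)}\,\frac{du}{u}\to-(1+1/\lambda)\log y ,
\]
so $f_X\in\RV_{-1-1/\lambda}$.
In part (d), $a_X'\to0$ gives $a_X(t)=o(t)$.
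Thus $tf_X'(t)/f_X(t)=-t/a_X(t)\to-\infty$, and (ii) fails.
By the mean value theorem, $a_X\{t+ya_X(t)\}/a_X(t)\to1$ uniformly for bounded $y$.
Hence
\[
\log\frac{f_X\{t+xa_X(t)\}}{f_X(t)}=-\int_0^x\frac{a_X(t)}{a_X\{t+ya_X(t)\}}\,dy\to-x ,
\]
so $f_X$ is $\Gamma$ varying with auxiliary function $a_X$.

In every part $g$ is positive and continuous, so $S'=-g$ and $S$ decreases strictly to zero.
To prove $F_{X\mid Y=0}\in\mathcal D(G_\gamma)$ it suffices to find $a>0$ with
\begin{equation}\label{eq:goal}
S\{t+xa(t)\}/S(t)\to-\log G_\gamma(x)\quad\text{whenever }1+\gamma x>0 .
\end{equation}
Indeed, if $S(b_n)=1/n$, then $b_n\to\infty$ and \eqref{eq:goal} gives $[1-S\{b_n+xa(b_n)\}]^n\to G_\gamma(x)$.

\ppart{Parts (a) and (c)}
Define $\gamma$ by $1/\gamma=1/\lambda+1/\xi$, with $1/\xi=0$ in part (c).
By \eqref{eq:bayes}, $g\in\RV_{-1-1/\gamma}$, and l'H\^opital's rule gives
\[
\lim_{t\to\infty}\frac{S(yt)}{S(t)}=\lim_{t\to\infty}\frac{y\,g(yt)}{g(t)}=y^{-1/\gamma}.
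\]
Thus $S\in\RV_{-1/\gamma}$, and \eqref{eq:goal} holds with $a(t)=\gamma t$.
The remaining formulas rearrange the definition of $\gamma$.

\ppart{Parts (b) and (d)}
At least one of $q$ and $f_X$ is now $\Gamma$ varying.
Put $a=1/(r_q+r_{f_X})$, so that $a(t)=o(t)$, $ar_q\le1$, and $ar_{f_X}\le1$.
Apply Lemma \ref{lem:unif} to both factors with $d=xa(t)$, and add:
\begin{equation}\label{eq:g}
\log g\{t+xa(t)\}-\log g(t)\to-x\quad\text{uniformly for bounded }x .
\end{equation}

Write $t^+=t+a(t)$ and $d=\min\{a(t),a(t^+)\}$.
Evaluating $\log g(t^+)-\log g(t^++d)$ by \eqref{eq:g}, first from the base point $t$ and then from $t^+$, gives
\[
d/a(t)=d/a(t^+)+o(1).
\]
One of these two ratios equals $1$, so $a(t^+)\sim a(t)$.
The function $m=ag$ therefore satisfies $m(t^+)/m(t)\to e^{-1}$, and
\begin{equation}\label{eq:tele}
S(t)-S(t^+)=m(t)\int_0^1\frac{g\{t+ya(t)\}}{g(t)}\,dy\ \sim\ (1-e^{-1})\,m(t)\ \sim\ m(t)-m(t^+).
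\end{equation}

Fix $\epsilon>0$.
For all large $t$, the step $t\mapsto t^+$ at least halves both $g$ and $m$, and the ratio of the two ends of \eqref{eq:tele} lies within $\epsilon$ of $1$.
The increasing sequence $t,t^+,t^{++},\ldots$ then tends to infinity, since $g$ is positive and continuous and tends to zero along it.
So both $S$ and $m$ tend to zero along this sequence, and summing \eqref{eq:tele} over it gives $|S(t)/m(t)-1|\le\epsilon$.
Hence $S/g\sim a$, which is the stated equivalence in each case.
Finally, by \eqref{eq:g}, for every real $x$,
\[
\frac{S\{t+xa(t)\}}{S(t)}=1-\frac{m(t)}{S(t)}\int_0^x\frac{g\{t+ya(t)\}}{g(t)}\,dy\to e^{-x},
\]
which is \eqref{eq:goal} with $\gamma=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Put $u_j=v_j/\sum_iv_i$ for $j<k$.
The substitution $s=t\sum_iv_i$ gives
\[
R_k=R(u):=\frac1{(k-2)!}\int_0^1\!\!\int_0^\infty s^{k-2}\prod_{j<k}(1+\gamma su_j)^{-1-1/\gamma}\,ds\,d\gamma .
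\]
For $0<\gamma\le1$ and $z\ge0$, Taylor's theorem gives $(1+\gamma z)^{1+1/\gamma}\ge1+z^2/2$.
So $R$ is finite on the open simplex $\Delta=\{u:u_j>0,\ \sum_ju_j=1\}$, which has dimension $k-2\ge1$.
The integrand is the exponential of a strictly convex function of $u$.
Hence $R$ is strictly convex, and therefore continuous, on $\Delta$.
Each level set meets each line in at most two points, so it has measure zero by Fubini's theorem.

For an i.i.d.\ sample from a law in $\mathcal D(G_0)$, the largest $k$ observations converge in distribution, after a common affine normalization, to $(-\log W_j)_{j\le k}$ \citep[Theorem 2.1.1]{dHF}.
Given the outcomes, the covariates with $Y=0$ form such a sample, and its size tends to infinity almost surely.
Thus $u$ converges in distribution to the vector $U$ obtained by dividing $\{\log(W_k/W_j)\}_{j<k}$ by its sum.
The ratios $W_j/W_k$ are uniform order statistics, so $U$ has a density on $\Delta$.
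Consequently $R_k$ converges in distribution to $R(U)$, which has no atoms, and $\Prob(R_k>c_\alpha)\to\Prob\{R(U)>c_\alpha\}=\alpha$.
\end{proof}

\end{document}
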